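# Causal Discovery from Poisson Branching Structural Causal Models under Arbitrary Hidden Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

Event counts are collected from users, patients or machines that differ in unrecorded ways. The Poisson Branching Structural Causal Model (PB-SCM) describes how such events trigger one another, but its identifiability theory gives every unit the same parameters. We let every Poisson rate and every thinning coefficient depend on a hidden confounder of unrestricted dimension, distribution and tails. We prove that this costs no identifiability of the graph. The observed distribution determines the skeleton and all colliders, and two graphs can be distinguished under arbitrary heterogeneity exactly when they can be distinguished without it. Feedback loops of length at least three are allowed, and no faithfulness or genericity is assumed. The reason is that two directed paths force the mixing measure of a suitable count to put mass on negative rates, which no confounder can create or cancel. We also identify the range of each causal coefficient over the population. Finally, we give a polynomial-time algorithm for bounded-degree graphs and show that the minimax sample size is $\exp(\Theta(\beta^{-2}))\log p$ for $p$ variables and signal strength $\beta$.

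## 1 Introduction

A recurring question about event counts is whether one kind of event triggers another. The standing alternative is heterogeneity: some units are simply more prone to both kinds. Separating these explanations is the classical problem of true versus apparent contagion (Feller 1943; Bates and Neyman 1952). It is usually attacked by observing each unit repeatedly.

Causal discovery for counts has mostly assumed that there is no confounding, as in the Poisson networks of Park and Raskutti (2015). Qiao et al. (2024) introduced the PB-SCM and oriented edges by showing that cumulants count directed paths. Xiang et al. (2024) recovered its skeleton and local orientations from the probability generating function. Gao, Cai and Hara (2026) obtained full identifiability with mutually independent non-Poisson noises. Existing results with confounding restrict the confounder or need more data. Qiao et al. (2026) add latent variables to the branching mechanism and characterize local three-variable patterns. Jung and Lee (2026) prove generic local identification for Hawkes processes with one latent factor in dimensions two and three. Zhang and Li (2026) use interventions.

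The football data of Qiao et al. (2024) show what is missing. Those authors find signs of a confounder of fouls and yellow cards, and suggest the teams' style of play. Style is not a count of events. It changes how often fouls occur, just as a referee's strictness changes the chance that a foul is booked. Such variables act on the parameters, plausibly on all of them at once. They destroy conditional independences, and also the vanishing cumulants and generating-function coefficients on which PB-SCM methods rely.

We therefore let the whole parameter vector be drawn afresh for each unit from an unknown distribution, and observe one count vector per unit. Our main result is that the graph is exactly as identifiable as it is without confounding (Theorems 2 and 3). We then identify the range of each coefficient (Theorem 4), give a pairwise result that also permits hidden count variables (Theorem 5), and determine the sample complexity (Theorems 7 and 8).

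We borrow four ideas. Localizing a PB-SCM by setting other variables to zero comes from Xiang et al. (2024). Kemp and Kemp (1966) observed that the Hermite distribution is formally a Poisson distribution with a Gaussian rate; see also Townes (2024). Quantum optics uses moment inequalities to show that photon counts are not mixed Poisson (Klyshko 1996). Our lower bound uses Laguerre expansions and complex analysis in the spirit of Polyanskiy and Wu (2019).

## 2 Heterogeneous Poisson Branching Structural Causal Model

We first define the model and then the measure used to identify it.

### 2.1 Problem Formulation

A *graph* $G$ is a directed graph on $V=\{1,\dots,p\}$ with no self-loops and no two-cycles. This includes every directed acyclic graph (DAG). For $W\subseteq V$, let $G[W]$ be the induced subgraph, and let $Pa(W)$ be the set of vertices outside $W$ with an edge into $W$. A *collider* is a configuration $i\to k\leftarrow j$ with $i\ne j$, whether or not $i$ and $j$ are adjacent.

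A parameter $\theta=(\mu,\alpha)$ consists of rates $\mu_i\ge0$ and coefficients $\alpha_{ij}\in[0,1]$, with $\alpha_{ij}=0$ unless $i\to j$. The matrix $\alpha$ must have spectral radius below one, which is automatic for a DAG.

**Definition 1 (Heterogeneous PB-SCM).** A hidden $\theta$ is drawn from a distribution $\Pi$. Given $\theta$, there are $\epsilon_i\sim\mathrm{Pois}(\mu_i)$ exogenous events of type $i$. Along each edge $i\to j$, every event of type $i$ triggers one event of type $j$ with probability $\alpha_{ij}$. All these draws are independent given $\theta$. The observed count $X_j$ is the total number of events of type $j$. In the notation of binomial thinning,

$$X_j=\sum_{i\to j}\alpha_{ij}\circ X_i+\epsilon_j .$$

We require *positivity*: for each $W$ with $|W|\le3$, there is positive probability that all rates in $W$ are positive, all edges of $G[W]$ have positive coefficients, and $\alpha_{ij}<1$ for all $i\in W$ and $j\in V$.

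Nothing else is assumed about $\Pi$. Thus $\theta$ may be any measurable function of any hidden variable, the counts may have infinite means, and edges may be switched off in part of the population. A point mass $\Pi$ on a DAG gives the model of Qiao et al. (2024) with coefficients below one.

**Goal:** Recover $G$ from i.i.d. copies of $X$, with $\Pi$ unknown.

### 2.2 Preliminary

Write $N_T=\sum_{i\in T}X_i$, and write $X_S=0$ when all counts in $S$ vanish.

**Definition 2 (Rate measure).** For disjoint $T,S\subseteq V$, a *rate measure* $\nu_{T|S}$ is a finite positive measure on $\mathbb R$ such that

$$\int e^{z\lambda}\,\nu_{T|S}(d\lambda)=\mathbb E\big[z^{N_T}\mathbf 1\{X_S=0\}\big],\qquad -1\le z\le 1. \tag{1}$$

By uniqueness for moment generating functions, there is at most one such measure. When it exists, it is determined by the distribution of $X$, and

$$\int\lambda^m\,\nu_{T|S}(d\lambda)=m!\,\mathbb P(N_T=m,\ X_S=0). \tag{2}$$

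The distribution of $N_T$ given $X_S=0$ is mixed Poisson exactly when $\nu_{T|S}$ exists and is supported on $[0,\infty)$. Its mixing distribution is then proportional to $e^\lambda\nu_{T|S}(d\lambda)$.

## 3 Identifiability

We begin with the property on which the results rest. It concerns three local configurations.

**Definition 3 (Probe).** A *probe* is a pair $(T,W)$ of one of the following kinds.

| Kind | $W$ | $T$ | The probe is *active* if |
|---|---|---|---|
| Pair | any $\{i,j\}$ | $\{i,j\}$ | $i$ and $j$ are adjacent |
| Path | induces $i-k-j$ in the skeleton | $\{i,j\}$ | $i\to k\leftarrow j$ does not hold |
| Triangle | pairwise adjacent $\{i,j,k\}$ | $\{k\}$ | $i\to k\leftarrow j$ holds |

**Theorem 1 (Negativity).** *Let $(T,W)$ be a probe and let $Pa(W)\subseteq S\subseteq V\setminus W$. Then $\nu_{T|S}$ exists. If the probe is inactive, $\nu_{T|S}$ is supported on $[0,\infty)$. If it is active, $\nu_{T|S}((-\infty,-t])>0$ for every $t>0$.*

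All proofs are in the supplementary material.

### 3.1 Motivating Example

Heterogeneity can mislead a cumulant criterion. Take two vertices with no edge and rates $\mu_1=1+U^2$, $\mu_2=2+U$, where $U$ is uniform on $\{-1,0,1\}$. The joint cumulants satisfy

$$\kappa(X_1,X_2,X_2)-\kappa(X_1,X_2)=\tfrac29,\qquad \kappa(X_2,X_1,X_1)-\kappa(X_2,X_1)=0 .$$

With constant parameters, this asymmetry is the signature of a root cause with two paths to its effect.

The rate measure is not misled. Without an edge, $X_1+X_2$ is Poisson given $\theta$, so its rate is nonnegative. With an edge $1\to2$, events arrive singly or in pairs, and

$$\mathbb E[z^{X_1+X_2}\mid\theta]=e^{-c_1-c_2}\exp(c_1z+c_2z^2),\qquad c_2=\mu_1\alpha_{12},$$

where $c_1=\mu_1+\mu_2-c_2$. The last factor is the moment generating function of $\mathcal N(c_1,2c_2)$, which has mass below zero when $c_2>0$. Averaging over $\theta$ adds positive measures, so that mass cannot cancel.

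**Remark 1.** The result depends on binomial thinning. Let $X_1,X_2$ be conditionally independent Poisson variables with a common $\mathrm{Exp}(1)$ rate. Given $X_1=m$, the rate is gamma with shape $m+1$, so $X_2$ is a sum of $m+1$ i.i.d. geometric variables whose law does not depend on $m$. Pure confounding thus exactly imitates an edge with geometric offspring.

### 3.2 Identification of the Graph

Pair probes give the skeleton. The skeleton lists the other probes, and these give the colliders.

**Theorem 2 (Identifiability).** *In a heterogeneous PB-SCM, the distribution of $X$ determines the skeleton and all colliders of $G$.*

For constant parameters on a DAG, this is essentially the information recovered by Xiang et al. (2024). All of it survives arbitrary heterogeneity, and the next theorem shows that there is no more. A *source chain* is a directed path or directed cycle $K$ such that every edge of $G$ pointing to a vertex of $K$ is an edge of $K$.

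**Theorem 3 (Graphical Implication of Identifiability).** *For graphs $G,G'$, the following are equivalent.*

1. *Some heterogeneous PB-SCM on $G$ has the same distribution as one on $G'$.*
2. *$G$ and $G'$ have the same skeleton and the same colliders.*
3. *$G'$ is obtained from $G$ by reversing vertex-disjoint source chains.*
4. *Every heterogeneous PB-SCM on $G$ has the same distribution as one on $G'$.*

*The equivalence also holds when only constant parameters are allowed. In a DAG, the direction of $i\to j$ is identifiable if and only if $j$ or one of its ancestors has at least two parents.*

### 3.3 Identification of the Coefficients

Call a model *regular* if its graph is a DAG and, almost surely, all rates are positive and all coefficients are below one.

**Theorem 4 (Identification of Effects).** *Among regular models, the following hold.*

1. *Given $G$, the distribution of $X$ determines the essential infimum and supremum of every $\alpha_{ij}$. In particular, it determines whether $\alpha_{ij}$ is constant and, if so, its value.*
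2. *Given $G$, if all coefficients are constant, the distribution of $X$ determines $\Pi$, and hence every interventional distribution.*
3. *Among models with constant coefficients, $G$ itself is determined, unless some root $i$ is the only parent of a vertex $j$ and $\mu_j/\mu_i$ is almost surely constant.*
4. *The mean $\mathbb E\alpha_{12}$ is not identifiable in general, even for the known graph $1\to2$.*

By part 3, confounding of the rates can help. It orients a single edge, which is impossible in the unconfounded model.

### 3.4 Identification When Some Counts Are Hidden

Hidden count variables are a different kind of confounder, since they trigger individual events. The two kinds can be present together.

**Theorem 5 (Hidden Roots).** *Suppose that some roots of a heterogeneous PB-SCM are unobserved. For each observed pair $i,j$, the distribution of the observed counts determines whether the pair has neither, exactly one, or both of an edge and a common hidden parent. If it has both, the direction of the edge is determined.*

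## 4 Learning Causal Structure for the Heterogeneous PB-SCM

Negative mass can be detected with a bounded statistic. Let $L_D(x)=\sum_{a=0}^D\binom Da(-x)^a/a!$ be the Laguerre polynomial. For an integer $r\ge1$, put $D=4r^2$ and define $h_r$ and $H_r$ by

$$q_r(\lambda)=\lambda L_D(\lambda/2)^2=\sum_{m\ge0}h_r(m)\frac{\lambda^m}{m!},\qquad H_r(T|S)=\mathbb E\big[h_r(N_T)\mathbf 1\{X_S=0\}\big].$$

**Theorem 6 (Bounded Witness).** *We have $|h_r|\le12^D$. In the setting of Theorem 1, an inactive probe has $H_r(T|S)\ge0$, and an active probe has*

$$H_r(T|S)\le1-16^r\,\nu_{T|S}((-\infty,-2]).$$

**Learning Causal Skeleton.** Let $\hat H_r$ be the sample version of $H_r$, and let $d$ bound the degree of the skeleton. Taking $S=V\setminus W$ would discard almost all samples when $p$ is large. We use instead

$$\mathrm{score}(T,W)=\max_{S}\ \min_{S'}\ \hat H_r(T\,|\,S\cup S'),$$

where $S,S'$ range over subsets of $V\setminus W$ of size at most $3d$. Either the maximum or the minimum can supply the unknown set $Pa(W)$. The scores of the pair probes give the skeleton.

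**Learning Causal Direction.** The same score, applied to path and triangle probes, gives the colliders. By Theorem 3, the output specifies the equivalence class of $G$.

> **Algorithm 1.** Input: $n$ samples, degree bound $d$, order $r$.
>
> 1. Declare a probe active when its score is at most $-1/2$.
> 2. Join each pair whose probe is declared active.
> 3. In this skeleton, record $i\to k\leftarrow j$ for each path probe declared inactive and each triangle probe declared active.
> 4. Return the skeleton and the colliders.

**Complexity Analysis.** After $h_r$ is tabulated, the algorithm uses $np^{O(d)}$ arithmetic operations.

For $d\ge1$, $M\ge8$ and $0<\beta<1$, let $\mathcal M_p(d,M,\beta)$ be the class of models on $p\ge2$ vertices that have degree at most $d$, satisfy $\mathbb EX_i\le M$, and obey the following quantitative form of positivity. For each $W$ with $|W|\le3$, with probability at least $1/M$,

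$$\mu_i\ge\frac1M\ \text{ and }\ \alpha_{ij}\le1-\frac1M\quad(i\in W,\ j\in V),\qquad\prod_{e\text{ edge of }G[W]}\alpha_e\ge\beta. \tag{3}$$

The confounder may still act on all $p$ variables.

**Theorem 7 (Upper Bound).** *There are $C=C(d,M)$ and $r=r(d,M,\beta)$ such that, for every $\delta\in(0,1)$, Algorithm 1 is correct with probability at least $1-\delta$ throughout $\mathcal M_p(d,M,\beta)$ whenever*

$$n\ge e^{C/\beta^2}\log(p/\delta).$$

*With $d=p$, $r\to\infty$ and $r^2=o(\log n)$, it is almost surely correct for all large $n$ in every heterogeneous PB-SCM.*

**Theorem 8 (Lower Bound).** *There are absolute constants $c,\beta_0>0$ such that, for $\beta\le\beta_0$, any estimator that recovers the skeleton with probability at least $3/4$ throughout $\mathcal M_p(d,M,\beta)$ requires*

$$n\ge e^{c/\beta^2}\log p .$$

## 5 Conclusion

Arbitrary hidden variation in the parameters of a PB-SCM leaves the identifiable part of its graph unchanged. The cost is statistical. The sample size is only logarithmic in the number of variables, but weak edges are exponentially expensive for every method, so finding them from moderate samples requires assumptions on the confounder. Two-cycles, the constant in the exponent, and a complete equivalence theory with hidden count variables are left open.

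## References

- Bates, G. E.; and Neyman, J. 1952. Contributions to the theory of accident proneness, I and II. *University of California Publications in Statistics* 1.
- Feller, W. 1943. On a general class of "contagious" distributions. *Annals of Mathematical Statistics* 14.
- Gao, P.; Cai, M.; and Hara, H. 2026. Causal DAG identification for count data via Poisson thinning structural equation models. arXiv:2609.06098.
- Jung, J.; and Lee, K. 2026. Common signals, spurious cross-excitation, and identification in multivariate Hawkes processes. arXiv:2610.19428.
- Kemp, A. W.; and Kemp, C. D. 1966. An alternative derivation of the Hermite distribution. *Biometrika* 53.
- Klyshko, D. N. 1996. Observable signs of nonclassical light. *Physics Letters A* 213.
- Park, G.; and Raskutti, G. 2015. Learning large-scale Poisson DAG models based on overdispersion scoring. *NeurIPS*.
- Polyanskiy, Y.; and Wu, Y. 2019. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
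- Qiao, J.; Xiang, Y.; Chen, Z.; Cai, R.; and Hao, Z. 2024. Causal discovery from Poisson branching structural causal model using high-order cumulant with path analysis. *AAAI*. arXiv:2403.16523.
- Qiao, J.; Zeng, Z.; Cai, R.; Chen, Z.; and Hao, Z. 2026. On the identifiability of Poisson branching structural causal model under latent confounding. *ICML*.
- Szegő, G. 1975. *Orthogonal Polynomials*, 4th ed. American Mathematical Society.
- Townes, F. W. 2024. Mixed Poisson families with real-valued mixing distributions. arXiv:2407.17614.
- Xiang, Y.; Qiao, J.; Liang, Z.; Zeng, Z.; Cai, R.; and Hao, Z. 2024. On the identifiability of Poisson branching structural causal model using probability generating function. *NeurIPS*.
- Zhang, Y.; and Li, H. 2026. Causal network discovery from interventional count data with latent linear DAGs. arXiv:2603.25838.

# Supplementary Material

We use two classical facts about Laguerre polynomials (Szegő 1975):

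$$|L_a(x)|\le e^{x/2}\quad(x\ge0),\qquad\int_0^\infty e^{-sx}L_a(x)\,dx=\frac{(s-1)^a}{s^{a+1}}\quad(\operatorname{Re}s>0). \tag{4}$$

## A Proof of Theorem 1

A *family* is an exogenous event together with all its descendants. Families are almost surely finite, by the condition on the spectral radius. An *$S$-event* is an event whose type lies in $S$.

Fix $\theta$. Let $\rho$ be the expected number of families that contain an $(S\cup T)$-event. For $m\ge1$, let $c_m$ be the expected number of families with no $S$-event and exactly $m$ $T$-events. Then

$$\sum_m c_m\le\rho\le\mathbb E[N_{S\cup T}\mid\theta]. \tag{5}$$

**Lemma 1.** *Let $T\subseteq W\subseteq V$ and $Pa(W)\subseteq S\subseteq V\setminus W$. For $|z|\le1$,*

$$\mathbb E\big[z^{N_T}\mathbf 1\{X_S=0\}\mid\theta\big]=\exp\Big(-\rho+\sum_{m\ge1}c_mz^m\Big).$$

*Moreover, $c_m=0$ unless some vertex is the start of at least $m$ directed walks in $G[W]$ that end in $T$. Walks of length zero are counted.*

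*Proof.* By Poisson splitting, the numbers of families in disjoint classes are independent Poisson variables. The probability that no family contains an $S$-event is $\exp(-\rho+\sum_mc_m)$. The other families contribute the factor $\exp(\sum_mc_m(z^m-1))$. This proves the formula.

In a family with no $S$-event, the parent of a $W$-event is again a $W$-event, because $Pa(W)\subseteq S$. So the types on the line from the exogenous event to any $W$-event form a walk in $G[W]$. An event has at most one child of each type, so different events give different walks. ∎

If no vertex starts more than two such walks, Lemma 1 and Tonelli's theorem show that (1) holds with

$$\nu_{T|S}=\mathbb E\big[e^{-\rho}\,\mathcal N(c_1,2c_2)\big], \tag{6}$$

where $\mathcal N(c_1,0)$ is the point mass at $c_1\ge0$. This measure is supported on $[0,\infty)$ if $c_2=0$ almost surely. Otherwise it gives positive mass to every half-line.

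**Case 1: $G[W]$ is acyclic.** For a pair or path probe, there is at most one walk from one vertex to another, so at most two from any vertex into $T$. Two occur only if some vertex reaches both $i$ and $j$, which means that the probe is active. In an acyclic triangle, there are two walks from the source to the sink and at most one between any other ordered pair. So two walks end in $k$ only if $k$ is the sink, which again means that the probe is active. Thus (6) holds, and $c_2=0$ for inactive probes.

For an active probe, $G[W]$ has a unique source $s$. Consider the family that starts with type $s$ and in which every event triggers all its possible children in $W$ and none outside $W$. It has at most four events, exactly two of them in $T$, and it uses each edge of $G[W]$ once. Hence

$$c_2\ \ge\ \mu_s\prod_{e\text{ edge of }G[W]}\alpha_e\ \prod_{v}\prod_{l\notin W}(1-\alpha_{vl}), \tag{7}$$

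where $v$ runs over the types of its events, with multiplicity. By positivity, $\mathbb P(c_2>0)>0$.

**Case 2: $G[W]$ is a directed triangle.** Here $T=\{k\}$ and the probe is inactive. For $v\in W$, let $a_v$ be the coefficient of the triangle edge leaving $v$. Let $b_v$ be the probability that the children outside $W$ of a type-$v$ event, together with their descendants, include no $S$-event. In that case they include no $W$-event either.

The $W$-events of a family with no $S$-event therefore form a single walk $v_0,\dots,v_t$, if there are any. The expected number of such families with a given walk is

$$\mu_{v_0}\,a_{v_0}\cdots a_{v_{t-1}}(1-a_{v_t})\,b_{v_0}\cdots b_{v_t}.$$

Inserting one full turn at the first visit to $k$ is a bijection from walks with $m\ge1$ visits to walks with $m+1$ visits. It multiplies this expression by $\tau=\prod_{v\in W}a_vb_v<1$. Hence $c_m=c_1\tau^{m-1}$, and

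$$\exp\Big(\sum_mc_mz^m\Big)=\exp\frac{c_1z}{1-\tau z}.$$

For $\tau>0$, this is the moment generating function of a sum of $\mathrm{Pois}(c_1/\tau)$ independent exponential variables of mean $\tau$. For $\tau=0$, it is that of the constant $c_1$. Both laws are supported on $[0,\infty)$. Multiplying by $e^{-\rho}$ and averaging over $\theta$ gives a rate measure supported there. ∎

## B Proof of Theorem 2 and Theorem 3

**Theorem 2.** Suppose that two models have the same distribution. For any pair $(T,W)$ that is a probe of both, take $S=V\setminus W$. The two rate measures agree by uniqueness, so by Theorem 1 the probe is active in both models or in neither. Pair probes show that the skeletons agree. The models then have the same path and triangle probes, and these decide every possible collider. ∎

**Theorem 3.** The implication $1\Rightarrow2$ is Theorem 2, and $4\Rightarrow1$ is immediate.

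*$2\Rightarrow3$.* Let $\mathcal R$ be the set of edges of $G$ that are reversed in $G'$, and let $u\to v$ be in $\mathcal R$. Then $u$ is the only parent of $v$ in $G$, since a second parent would give a collider absent from $G'$. Symmetrically, $v$ is the only parent of $u$ in $G'$. Each vertex thus has at most one incoming and one outgoing edge in $\mathcal R$. So $\mathcal R$ is a vertex-disjoint union of directed paths and cycles.

Only the first vertex $u$ of a path could receive a further edge. That edge would lie outside $\mathcal R$, so it would give $u$ a second parent in $G'$, which is impossible. Every component of $\mathcal R$ is therefore a source chain.

*$3\Rightarrow4$.* It suffices to reverse one source chain $K$. Fix $\theta$. For $v\in K$, let $\bar x_v=\mathbb E[X_v\mid\theta]$. Let $a_v$ be the coefficient of the edge of $K$ leaving $v$, with $a_v=0$ if there is none. If $v$ has predecessor $u$, then $\bar x_v=\mu_v+\bar x_ua_u$. Otherwise $\bar x_v=\mu_v$.

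Define the new rate at $v$ and the coefficient of the reversed edge $v\to u$ by

$$\mu'_v=\bar x_v(1-a_v),\qquad a'_v=\bar x_ua_u/\bar x_v, \tag{8}$$

with $a'_v=0$ if $v$ has no predecessor or $\bar x_v=0$. Keep all other parameters. Then $\mu_v=\bar x_v(1-a'_v)$ at every vertex of $K$, and $\bar x_ua_u=\bar x_va'_v$ along every edge. For each walk $v_0,\dots,v_t$ in $K$, these identities give

$$\mu_{v_0}a_{v_0}\cdots a_{v_{t-1}}(1-a_{v_t})=\mu'_{v_t}a'_{v_t}\cdots a'_{v_1}(1-a'_{v_0}).$$

The left side is the Poisson mean of the number of families whose $K$-events form this walk. The right side is the corresponding mean for the reversed walk in the new model. A walk and its reversal contribute the same counts, so $X_K$ has the same law in both models. No edge enters $K$ from outside, so the law of the remaining counts given $X_K$ involves only unchanged parameters. Hence $X$ has the same law given $\theta$, and also after averaging over $\theta$.

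The new model is admissible. Its coefficient matrix is block triangular, and if $K$ is a cycle, the product of its coefficients is unchanged or zero. So the spectral radius stays below one. If $\mu_v>0$ and $a_v<1$, then $\mu'_v>0$ and $a'_v<1$. If $\mu_ua_u>0$, then $a'_v>0$. Thus positivity and regularity are preserved.

The map (8) sends constant parameters to constant parameters, which proves the equivalence in that case too. Finally, an edge $i\to j$ of a DAG lies on a source chain exactly when $j$ and all its ancestors have at most one parent. ∎

## C Proof of Theorem 4

**Part 1.** Fix $i\to j$, and let $A$ be the set of ancestors of $j$ other than $j$. Let $E_m$ be the event that $X_i=m$ and $X_{A\setminus\{i\}}=0$. Factorizing along the DAG gives

$$\mathbb P(E_m\mid\theta)=\frac{\eta^m}{m!}\exp\Big(-\sum_{l\in A}\mu_l\Big),\qquad\eta=\mu_i\prod_{l\in A\setminus\{i\}}(1-\alpha_{il})\in(0,\mu_i].$$

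Given $E_m$ and $\theta$, the count $X_j$ is a sum of independent $\mathrm{Bin}(m,\alpha_{ij})$ and $\mathrm{Pois}(\mu_j)$ variables. So for $|s|<1$,

$$m!\,\mathbb E[s^{X_j}\mathbf 1_{E_m}]=\mathbb E[w_sY_s^m], \tag{9}$$

where

$$w_s=\exp\Big(-\sum_{l\in A}\mu_l-(1-s)\mu_j\Big),\qquad Y_s=\eta\,\big(1-(1-s)\alpha_{ij}\big).$$

On the half-plane $\operatorname{Re}s<1$, we have $|w_s|\le e^{-\mu_i}$ and $|Y_s|\le(1+|1-s|)\mu_i$. The right side of (9) is therefore analytic there. By continuation, the distribution of $X$ determines it for every real $s<1$.

For such $s$, the same bounds show that $|Y_s|$ has an exponential moment under the finite measure $w_s\,d\Pi$. The law of $Y_s$ under that measure is thus determined by its moments. Since $w_s$ and $\eta$ are positive, this law has mass below zero exactly when $\mathbb P(\alpha_{ij}>t)>0$, where $t=1/(1-s)$. It has mass above zero exactly when $\mathbb P(\alpha_{ij}<t)>0$. As $t$ ranges over $(0,\infty)$, these facts determine both essential bounds.

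**Part 2.** By part 1, the constant coefficients are determined. The generating function of the counts in a family started by type $i$ satisfies $F_i(z)=z_i\prod_j(1-\alpha_{ij}+\alpha_{ij}F_j(z))$, and

$$\mathbb E\prod_iz_i^{X_i}=\mathbb E\exp\Big(-\sum_i\mu_i(1-F_i(z))\Big).$$

In a topological order, the Jacobian of $F$ on $(0,1)^p$ is triangular with positive diagonal. So the Laplace transform of $\mu$ is known on a nonempty open subset of $(0,\infty)^p$. This determines the law of $\mu$.

**Part 3.** Suppose that a model with constant coefficients on $G'\ne G$ has the same distribution. By Theorem 3, $G'$ arises by reversing source paths. Let $i\to j$ be the first edge of one of them, so $i$ is a root and the only parent of $j$. Applying (8) to the original model gives a regular model on $G'$ with the same distribution. In it, the edge $j\to i$ has coefficient $\alpha_{ij}\mu_i/(\alpha_{ij}\mu_i+\mu_j)$. By part 1 this coefficient is constant, and hence so is $\mu_j/\mu_i$.

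**Part 4.** Use the coordinates $(a,b,c)=(\mu_1(1-\alpha_{12}),\,\mu_2,\,\mu_1\alpha_{12})$. The conditional generating function is

$$\exp\{a(z_1-1)+b(z_2-1)+c(z_1z_2-1)\}.$$

The operator $\mathcal D=\partial_c-\partial_a-\partial_b-\partial_a\partial_b$ annihilates this function and the constants. However, $\alpha_{12}=c/(a+c)$ satisfies $\mathcal D\alpha_{12}=1/(a+c)$.

Let $\psi\ge0$ be a nonzero smooth function with compact support in $(1,2)^3$, and let $\mathcal D^*$ be the formal adjoint. For small $t>0$, both $1$ and $1+t\mathcal D^*\psi$ are probability densities on $[1,2]^3$. Integration by parts shows that they give the same distribution of $X$, while their values of $\mathbb E\alpha_{12}$ differ by $t\int\psi/(a+c)>0$. ∎

## D Proof of Theorem 5

Let $W$ consist of $i$, $j$ and all hidden roots, and let $S=V\setminus W$. All counts in $S$ are observed, and $G[W]$ is acyclic.

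Each vertex starts at most two walks in $G[W]$ that end in $j$. Two occur exactly when $i\to j$ and the pair has a common hidden parent $h$. In that case the family used in (7) for the triangle $\{h,i,j\}$ shows that $\mathbb P(c_2>0)>0$. By (6), this configuration is therefore present exactly when $\nu_{\{j\}|S}$ has mass below zero. The same holds with $i$ and $j$ exchanged.

If neither configuration is present, each vertex starts at most two walks into $\{i,j\}$. Two occur exactly when the pair has an edge or a common hidden parent $h$. The family used in (7) for that edge, or for the fork $i\leftarrow h\to j$, then gives $\mathbb P(c_2>0)>0$. By (6), $\nu_{\{i,j\}|S}$ separates the remaining two cases. ∎

## E Proof of Theorem 6 and Theorem 7

**Theorem 6.** Expanding the square gives

$$h_r(m)=m\sum_{a+b=m-1}\binom Da\binom Db\binom{a+b}a\Big(-\frac12\Big)^{a+b}.$$

This vanishes for $m>2D+1$, so $|h_r|\le(2D+1)4^D\le12^D$. By (2), $H_r(T|S)=\int q_r\,d\nu_{T|S}$.

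For $\lambda\ge0$, (4) gives $0\le q_r(\lambda)\le\lambda e^{\lambda/2}\le e^\lambda$. This settles the inactive case. By (1) with $z=1$, it also shows that $[0,\infty)$ contributes at most $1$ to the integral.

For $\lambda<0$ we have $q_r(\lambda)\le0$. For $\lambda\le-2$,

$$L_D(\lambda/2)\ge L_D(-1)\ge\binom Dr\frac1{r!}\ge\Big(\frac D{r^2}\Big)^r=4^r,$$

so $q_r(\lambda)\le-16^r$. ∎

**Theorem 7.** Consider an active probe and a set $S$ with $Pa(W)\subseteq S\subseteq V\setminus W$ and $|S|\le6d$. Put $B=2(6d+2)M^2$. By (5) and Markov's inequality, $\mathbb P(\rho>B)\le1/(2M)$. So with probability at least $1/(2M)$, both (3) and $c_1\le\rho\le B$ hold. On this event, (7) gives $c_2\ge\beta M^{-4d-1}$. With $\Phi$ the standard normal distribution function, (6) yields

$$\nu_{T|S}((-\infty,-2])\ge\frac{e^{-B}}{2M}\,\Phi\Big(-\frac{B+2}{\sqrt{2\beta M^{-4d-1}}}\Big)\ge e^{-C_1/\beta}$$

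for some $C_1=C_1(d,M)$. Take $r=\lceil C_1/\beta\rceil+1$. Theorem 6 then gives $H_r(T|S)\le-1$.

There are at most $(p+1)^{6d+2}$ pairs $(T,S)$ with $|T|\le2$ and $|S|\le6d$. By Hoeffding's inequality, $|\hat H_r-H_r|<1/2$ for all of them, except with probability at most

$$2(p+1)^{6d+2}\exp\Big(-\frac n{8\cdot144^D}\Big). \tag{10}$$

Since $D=4r^2$, this is at most $\delta$ at the stated sample size.

Suppose that all these estimates are accurate, and note that $|Pa(W)|\le3d$. For an inactive probe, the choice $S=Pa(W)$ gives $\hat H_r(T|S\cup S')>-1/2$ for every $S'$. For an active probe and any $S$, the choice $S'=Pa(W)$ gives $\hat H_r(T|S\cup S')<-1/2$. So the skeleton is correct, and then so are the colliders.

For the last claim, fix any model. By Theorems 1 and 6, $H_r(T|S)\to-\infty$ for each active probe and each $S$ with $Pa(W)\subseteq S\subseteq V\setminus W$. There are finitely many such choices. Since $144^D=n^{o(1)}$, the bound (10) is summable in $n$, and the Borel–Cantelli lemma completes the proof. ∎

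## F Proof of Theorem 8

We construct two very close bivariate distributions, one with an edge and one without. Put $\gamma=2\beta$ and $R=1/(200\gamma)$. We choose $\beta_0$ small, so that $R$ exceeds any required absolute constant.

Generating functions are evaluated at $(z_1,z_2)=(1+u,1+v)$. Rates $(y_1,y_2)$ with no edge give $e^{uy_1+vy_2}$. The edge $1\to2$ with

$$\mu_1=y_1,\qquad\alpha_{12}=\gamma/y_1,\qquad\mu_2=y_2-\gamma \tag{11}$$

gives $e^{uy_1+vy_2+\gamma uv}$.

**Step 1: Gaussian rates nearly absorb the edge.** Let $Z,Z'$ be Gaussian vectors with mean $(1,1)$ and covariance matrices

$$\gamma\begin{pmatrix}2&0\\0&2\end{pmatrix}\quad\text{and}\quad\gamma\begin{pmatrix}2&1\\1&2\end{pmatrix}.$$

Then $e^{\gamma uv}\,\mathbb Ee^{uZ_1+vZ_2}=\mathbb Ee^{uZ'_1+vZ'_2}$. Let $Y=Z$ if $Z\in[\frac12,\frac32]^2$, and $Y=(1,1)$ otherwise. Define $Y'$ from $Z'$ in the same way. The function

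$$\Delta(u,v)=e^{\gamma uv}\,\mathbb Ee^{uY_1+vY_2}-\mathbb Ee^{uY'_1+vY'_2}$$

is entire, and $\Delta(0,0)=0$.

After subtracting the Gaussian identity, $\Delta$ is a signed sum of four expectations, each over an event on which $Z$ or $Z'$ leaves the square. Each such event has probability at most $4e^{-1/(16\gamma)}=4e^{-12.5R}$. For $|u|,|v|\le R$, each integrand has $L^2$ norm at most $e^{2R+6\gamma R^2}=e^{2.03R}$. By Cauchy–Schwarz,

$$|\Delta(u,v)|\le8e^{-4R}\qquad(|u|,|v|\le R). \tag{12}$$

**Step 2: A background population absorbs most of the error.** Put $\zeta=u/(u-2)$ and $\xi=v/(v-2)$. On the unit bidisc in $(\zeta,\xi)$, expand

$$\Delta(u,v)=(1-\zeta)(1-\xi)\sum_{a,b\ge0}g_{ab}\,\zeta^a\xi^b .$$

The coefficients are real, and $g_{00}=0$. If $|\zeta|\le1-2/R$, then $|1-\zeta|^{-1}\le R/2$ and $|u|=|2\zeta/(\zeta-1)|\le R$. Cauchy's estimate and (12) therefore give

$$|g_{ab}|\le2R^2e^{-4R}(1-2/R)^{-a-b}\le2R^2e^{-4R}e^{4(a+b)/R}. \tag{13}$$

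Let $\ell_a(y)=2e^{-2y}L_a(2y)$. By (4), $|\ell_a(y)|\le2e^{-y}$ for $y\ge0$, and

$$\int_0^\infty e^{uy}\ell_a(y)\,dy=(1-\zeta)\zeta^a\qquad(\operatorname{Re}u<2).$$

Set $J=\lfloor R^2/2\rfloor$, and define on the positive quadrant

$$f(y)=e^{-y_1-y_2},\qquad\sigma(y)=\sum_{a+b\le J}g_{ab}\,\ell_a(y_1)\ell_b(y_2).$$

Then $\int\sigma=g_{00}=0$. By (13), $|\sigma|\le8(J+1)^2R^2e^{-2R}f\le f/2$. So $f+\sigma$ is a probability density.

Define two equal-weight mixtures.

- $P_1$ has the edge $1\to2$. Its first component uses (11) with $y=Y$. Its second has $\alpha_{12}=0$ and rates with density $f$.
- $P_0$ has no edge. Its first component has rates $Y'$. Its second has rates with density $f+\sigma$.

**Step 3: The two distributions are close.** The generating function of $P_1-P_0$ is

$$\tfrac12(1-\zeta)(1-\xi)\sum_{a+b>J}g_{ab}\,\zeta^a\xi^b .$$

All integrals involved converge for $|z_1|,|z_2|\le3/2$. On this set, $|\zeta|=|z_1-1|/|z_1-3|\le5/9$, and likewise $|\xi|\le5/9$. For large $R$ we have $\frac59e^{4/R}\le\frac23$ and $2R^2e^{-4R}\le1$. By (13), the generating function is then bounded in modulus by

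$$\varepsilon=2\sum_{t>J}(t+1)(2/3)^t\le e^{-c'R^2}$$

for an absolute constant $c'>0$.

Cauchy's estimate gives $|P_1(x)-P_0(x)|\le\varepsilon(2/3)^{x_1+x_2}$. A Poisson variable with an $\mathrm{Exp}(1)$ rate takes the value $t$ with probability $2^{-t-1}$. Since $f+\sigma\ge f/2$, it follows that $P_0(x)\ge2^{-x_1-x_2}/16$. Therefore

$$\chi^2:=\sum_x\frac{(P_1(x)-P_0(x))^2}{P_0(x)}\le16\varepsilon^2\Big(\sum_{t\ge0}(8/9)^t\Big)^2\le\tfrac12e^{-c/\beta^2} \tag{14}$$

for an absolute constant $c>0$.

**Step 4: The factor $\log p$.** Split the vertices into $p'=\lfloor p/2\rfloor$ independent pairs. If a vertex is left over, make it an isolated $\mathrm{Pois}(1)$ variable. Under $Q_0$, every pair has law $P_0$. Under $Q_t$, for $1\le t\le p'$, pair $t$ has law $P_1$ instead.

These models belong to $\mathcal M_p(d,M,\beta)$. Their degrees are at most one and their means are at most $3/2$. Any three vertices meet at most three pairs, and with probability at least $1/8$ all those pairs use their first component. In that component the rates are at least $1/4$, and the coefficient of the edge, if present, lies in $[\beta,1/2]$. So (3) holds.

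Let $A_t$ be the event that the estimator returns the skeleton of $Q_t$. These events are disjoint, and $Q_t^n(A_t)\ge3/4$ for all $t\ge0$. Hence some $t\ge1$ has $Q_0^n(A_t)\le1/(4p')$. By Cauchy–Schwarz,

$$\frac9{16}\le Q_t^n(A_t)^2\le(1+\chi^2)^n\,Q_0^n(A_t)\le\frac{e^{n\chi^2}}{4p'}.$$

Thus $e^{n\chi^2}\ge9p'/4\ge\sqrt p$. With (14), this gives $n\ge e^{c/\beta^2}\log p$. ∎
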